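# Forest-CROWN: Bound Propagation with Coupled Split Trees Converges at an Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

β-CROWN incorporates neuron split constraints into bound propagation, and with branch and bound (BaB) it becomes exact once all $N$ unstable neurons are split. Before that point progress can be slow: $k$ splits may remove only about a $k/N$ fraction of the relaxation gap. We develop Forest-CROWN, a generalization of the β-CROWN bound that couples many shallow split trees through one extra term in the backward pass. For ReLU networks of any depth on an $\ell_p$ ball, $1<p<\infty$, we prove that $\lceil 2N/k\rceil$ random trees of depth at most $k$ have expected gap $O_p(G\,k^{-1/\max(p,2)})$. Here $G$ is a weighted sum of the heights of the triangle relaxations. The factor multiplying $G$ does not depend on the input dimension, the widths or any Lipschitz constant. The rate is optimal among all forests of depth $k$. It gives a complete verifier whose exponent depends only on the ratio of $G$ to the margin, and for $p\ge2$ this exponent is optimal among all algorithms under Gap-ETH. On $\ell_\infty$ balls we obtain dimension-free rates for dense and for convolutional networks. Finally, we give properties that Forest-CROWN proves with $O(N)$ subdomains, while BaB with triangle, layerwise multi-neuron or inexact semidefinite relaxations needs $2^{\Omega(N)}$.

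## 1 Introduction

Verifying a neural network $f$ on an input set $\mathcal C$ means proving that its minimum $f^*$ over $\mathcal C$ is positive. Leading complete verifiers split ReLU neurons into their two linear pieces and bound each subdomain by a convex relaxation. The main theorem of Wang et al. [1] shows that these split constraints fit inside the backward pass of CROWN [2]. The resulting bound, β-CROWN, has since been strengthened by cutting planes [3, 4], multi-neuron constraints [6, 7] and semidefinite inequalities [8, 9].

These works establish soundness, eventual completeness, or large gains on particular instances. To our knowledge, none guarantees that a bounded number of splits removes a fixed fraction of the relaxation error as the network grows. For β-CROWN no such guarantee exists. Take $f(x)=-\frac1N\sum_j\mathrm{ReLU}(x_j)$ on the Euclidean unit ball. Its minimum is $-1/\sqrt N$, but after any $k$ splits the β-CROWN bound is at most $-(N-k)/(2N)$.

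In this work, we use the same split constraints in many shallow trees instead of one deep tree. Each tree bounds a linear perturbation of the objective. The perturbations sum to zero, so the average of the bounds is sound. A leaf costs one backward pass, and β-CROWN is the case of one tree with one leaf.

Our main result is that this bound converges at an optimal, dimension-free rate. The proof has two parts. First, we construct perturbations for which each tree minimizes a perturbed network exactly, although most of its neurons remain relaxed. This turns the relaxation gap into a sampling error. Second, we bound the sampling error by the heights of the relaxations. A VC argument would lose the square root of the input dimension, and a Lipschitz argument would replace each height by the full pre-activation range. We avoid both losses with a Rademacher inequality for caps of an $\ell_p$ ball that holds across all scales at once.

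## 2 Background

### 2.1 The verification problem and its relaxation

An $L$-layer network is given by
$$\hat z^{(0)}=x,\qquad z^{(i)}=\mathbf W^{(i)}\hat z^{(i-1)}+\mathbf b^{(i)},\qquad \hat z^{(i)}=\mathrm{ReLU}(z^{(i)}),\qquad f=z^{(L)}\in\mathbb R .$$
The set $\mathcal C\subset\mathbb R^{d_0}$ is nonempty, compact and convex. We fix any intermediate bounds $l\le z\le u$ that are valid on $\mathcal C$. A neuron is *unstable* if $l<0<u$. We number the unstable neurons $1,\dots,N$ in layer order.

A *split set* $\mathcal Z$ imposes constraints $S_jz_j\le0$, with $S_j\in\{\pm1\}$, on some unstable neurons. Let $f^*_{\mathcal Z}$ be the minimum of $f$ under these constraints. A minimum over the empty set is $+\infty$.

Put $V_j=\{(l_j,0),(0,0),(u_j,u_j)\}$, deleting the first point if $z_j\ge0$ is imposed and the last if $z_j\le0$ is imposed. The relaxation $P(\mathcal Z)$ consists of all $v=(x,z,\hat z)$ with $x\in\mathcal C$ that satisfy the affine layer equations, the linear equations of the stable neurons, and $(z_j,\hat z_j)\in\operatorname{conv}V_j$ for all $j$. We write $f(v)$ for the output coordinate of $v$, and $f(x)$ for the true output.

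### 2.2 β-CROWN and branch and bound

Theorem 3.1 of [1] states that
$$f^*_{\mathcal Z}\ \ge\ \max_{\beta\ge0}\ \min_{x\in\mathcal C}\ (\mathbf a+\mathbf P\beta)^\top x+\mathbf q^\top\beta+c. \tag{1}$$
The coefficients come from a backward pass. If $\mathbf A^{(i)}$ is the coefficient of $\hat z^{(i)}$, then $z^{(i)}$ receives the coefficient $\mathbf A^{(i)}\mathbf D^{(i)}+\beta^{(i)\top}\mathbf S^{(i)}$. The diagonal matrices $\mathbf D^{(i)}$ and $\mathbf S^{(i)}$ hold the CROWN slopes and the split signs. The bound never exceeds $\min_{P(\mathcal Z)}f$.

A *split tree* rooted at $\mathcal Z$ is a binary tree in which each internal node splits one further unstable neuron. We identify each leaf with its split set. BaB returns the smallest leaf bound of a single tree.

## 3 Forest-CROWN for Complete and Incomplete Verification

We first derive the bound and identify the relaxation it solves. We then state the convergence theorem and apply it to complete verification. Proofs are in Appendices A and B.

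### 3.1 Linear bound propagation with coupled split trees

A *forest* is a list of $T$ split trees rooted at $\mathcal Z$. To see why forests help, divide the neurons of the introductory example into groups of size $k$. Let tree $t$ split group $t$ and minimize $-\frac1k\sum_{j\in\text{group }t}\hat z_j$. Each tree obtains $-1/\sqrt k$, and the objectives average to $f$. Hence $f\ge-1/\sqrt k$, however large $N$ is.

In general, a tree bounds $f+\zeta\cdot\hat z$, where $\zeta\cdot\hat z=\sum_{i=0}^{L-1}\zeta^{(i)}\hat z^{(i)}$. Starting from $\gamma^{(L)}=1$, we propagate the row vectors
$$\mathbf A^{(i)}=\gamma^{(i+1)}\mathbf W^{(i+1)}+\zeta^{(i)}.$$
An entry of $\gamma^{(i)}$ equals the corresponding entry of $\mathbf A^{(i)}$ at a stably active neuron and is zero at a stably inactive one. At an unstable neuron it is a free slope, as in [11]. For a leaf $\mathcal Y$, define
$$g(\gamma,\zeta;\mathcal Y)=\min_{x\in\mathcal C}\mathbf A^{(0)}x+\sum_{i=1}^L\gamma^{(i)}\mathbf b^{(i)}+\sum_{j=1}^N\min_{(z,\hat z)\in V_j}(\mathbf A_j\hat z-\gamma_jz).$$
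On an $\ell_p$ ball, Hölder's inequality gives the first term in closed form.

**Theorem 3.1 (Forest-CROWN bound).** *For any forest, any multipliers with $\sum_t\zeta^t=0$, and any slopes,*
$$f^*_{\mathcal Z}\ \ge\ \frac1T\sum_{t=1}^T\ \min_{\mathcal Y\text{ leaf of tree }t}g(\gamma^{t,\mathcal Y},\zeta^t;\mathcal Y). \tag{2}$$
*The right side is jointly concave in all its parameters. With one tree, one leaf and $\gamma^{(i)}=\mathbf A^{(i)}\mathbf D^{(i)}+\beta^{(i)\top}\mathbf S^{(i)}$, it is the function maximized in (1).*

### 3.2 Connections to the primal problem

Let $H_t$ be the convex hull of the sets $P(\mathcal Y)$ over the leaves of tree $t$.

**Theorem 3.2.** *The supremum of the right side of (2) is $\min\{f(v):v\in H_1\cap\dots\cap H_T\}$.*

Since $H_t\subseteq P(\mathcal Z)$, the optimized bound is at least (1) on every instance. It is also at least the BaB bound of each of its trees with the same intermediate bounds.

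### 3.3 Choosing the trees and the multipliers

We measure each unstable neuron against its longer linear piece. Put $m_j=\min(u_j,-l_j)$ and
$$(\xi_j,\rho_j)=\begin{cases}(z_j,\ \hat z_j),&u_j\le-l_j,\\(-z_j,\ \hat z_j-z_j),&u_j>-l_j.\end{cases}$$
Substitution layer by layer gives affine maps $y,y_0$, a vector $w$ and a matrix $B$ such that
$$\xi=y(x)+B\rho,\qquad f=y_0(x)+w^\top\rho \tag{3}$$
on $P(\emptyset)$. The entry $B_{ji}$ vanishes unless $i$ lies in an earlier layer than $j$. On $P(\emptyset)$ we have $\mathrm{ReLU}(\xi_j)\le\rho_j\le m_j$. The first inequality is an equality at split neurons and in the true network. We write $r(x)$ for the true value of $\rho$.

With absolute values taken entrywise, define
$$G=|w|^\top(I-2|B|)^{-1}m=\sum_{n=0}^{L-2}2^n\,|w|^\top|B|^n m .$$
The number $m_j$ is within a factor of two of the triangle height $-u_jl_j/(u_j-l_j)$. By (3), the first term $|w|^\top m$ bounds the gap of $P(\emptyset)$. It is the only term for one hidden layer, where exact intermediate bounds on a ball of radius $\epsilon$ around $x_0$ give
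$$m_j=\epsilon\|\mathbf W_j\|_q-|z_j(x_0)|,\qquad 1/p+1/q=1 .$$
Thus $G$ can be arbitrarily small compared with the norm-based scale $\epsilon\sum_j|w_j|\|\mathbf W_j\|_q$. At any depth, $|B|m\le m/4$ implies $G\le2|w|^\top m$.

To cover subdomains, take any $\lambda\ge0$ supported on the neurons split in $\mathcal Z$, and set
$$F_\lambda(x)=f(x)+\sum_j\lambda_j\mathrm{ReLU}(S_jz_j(x)),\qquad \pi^\top=(|w|^\top+\lambda^\top|B|)(I-2|B|)^{-1},\qquad G_\lambda=\pi^\top m.$$

**Theorem 3.3 (Dimension-free convergence).** *Let $1<p<\infty$, let $\mathcal C$ be an affine image of an $\ell_p$ ball, and let $1\le k\le N$. Given $\mathcal Z$ and $\lambda$, one can sample in polynomial time $T=\lceil2N/k\rceil$ groups of at most $k$ neurons, together with multipliers $\zeta^t$ summing to zero, with the following property.*

*Let tree $t$ split the neurons of group $t$, and let $\underline f$ be the bound (2) optimized over the slopes. Unless $\underline f=+\infty$, the input $\hat x$ of one of the leaf minimizers satisfies*
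$$F_\lambda(\hat x)-\mathcal E\ \le\ \underline f\ \le\ f^*_{\mathcal Z},\qquad\text{where }\ \mathcal E\ge0,\quad \mathbb E\,\mathcal E\le C_p\,G_\lambda\,k^{-1/\max(p,2)} .$$
*The constant $C_p$ depends only on $p$. In particular, for $\mathcal Z=\emptyset$,*
$$\underline f\le f^*\le f(\hat x),\qquad \mathbb E\,[\,f(\hat x)-\underline f\,]\le C_p\,G\,k^{-1/\max(p,2)}.$$

Randomness affects only tightness, since (2) is sound for every outcome. The multipliers are explicit, so the leaves can be solved independently. If $\mathcal Z$ splits only first-layer neurons, then $\lambda^\top|B|=0$, and letting $\lambda\to\infty$ gives $\underline f\ge f^*_{\mathcal Z}-\mathcal E$. The proof works point by point on each leaf. The guarantee therefore survives the addition of any valid convex constraints, including those of [3, 6, 8, 9].

For $p=\infty$, Theorem 4.4 rules out such a rate for general networks under Gap-ETH. We recover one for two standard kinds of structure.

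**Theorem 3.4 ($\ell_\infty$ balls).** *Let $\mathcal C$ be an $\ell_\infty$ ball of radius $\epsilon$.*

*(a) Theorem 3.3 holds with $\mathbb E\,\mathcal E\le36\,\pi^\top\kappa/\sqrt k$, where $\kappa_j=\epsilon\sqrt{d_0}\,\|\nabla y_j\|_2$.*

*(b) Suppose the input is an image with $c$ channels, and each hidden neuron has a nonempty receptive field inside an $R\times R$ window. The output layer is arbitrary. Then some forest of at most $2N$ trees of depth at most $k$, rooted at $\emptyset$, has optimized bound at least $f^*-C\,G\,(cR^2/k)^{1/4}$, where $C$ is an absolute constant.*

In (a), a first-layer row that is dense in the sense $\|\mathbf W_j\|_1\ge a\sqrt{d_0}\|\mathbf W_j\|_2$ has $\kappa_j\le(u_j-l_j)/(2a)$. In (b), the rate is independent of the image size and of the number of hidden channels.

### 3.4 Complete verification with Forest-CROWN

For $k=1,\dots,N-1$, apply Theorem 3.3 at the root. Stop if $\underline f>0$, which proves the property, or if $f(\hat x)\le0$, which refutes it. If no round stops, use one tree that splits all $N$ neurons. As in the completeness theorem of [1], each convex leaf problem is solved to optimality.

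**Theorem 3.5.** *This verifier is sound and complete, and it never uses more than $O(2^N)$ leaves. For $\mathcal C$ as in Theorem 3.3 and $f^*\ne0$, its expected number of leaves is at most*
$$N\cdot2^{\,O_p\left(1+(G/|f^*|)^{\max(p,2)}\right)}.$$

At a fixed relative margin, the number of subdomains is thus linear in $N$.

## 4 Comparisons and Optimality

The comparisons in this section are theoretical. Their proofs are in Appendix C.

### 4.1 Comparison to complete verifiers

**Proposition 4.1.** *For every $1<p<\infty$ and $N$, there is a one-hidden-layer network on an $\ell_p$ ball with $N$ neurons, $G=1$ and $f^*\ge-C_pN^{-1/\max(p,2)}$ on which β-CROWN BaB needs at least $2^{(1-2\delta)N}$ leaves to prove $f>-\delta$. This holds for every $0<\delta<1/2$ and every branching rule, even with exact intermediate bounds at every node.*

For fixed $\delta$ and large $N$, Theorem 3.5 proves the same property with $O(N)$ expected leaves.

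The exponential separation extends to stronger relaxations. Call a sound bounding method $\mathcal M$ *blockwise* if, for parallel copies of a network $h$ on separate input boxes,
$$\mathcal M\Big(\sum_bh(x_b),\ \mathcal Z\Big)\le\sum_b\mathcal M(h,\mathcal Z_b).$$
This holds whenever feasible points of the copies combine into a feasible point of the whole. Examples are the triangle LP and exact layerwise convex hulls. Another is the SDP of [16], with or without triangle inequalities, where we take the copies to be uncorrelated.

**Proposition 4.2.** *Let $\mathcal M$ be blockwise. Suppose $\mathcal M(h,\emptyset)\le h^*-\delta$ for some $\delta>0$ and some network $h$ whose hidden neurons all take both signs on its box. Then neuron-splitting BaB with $\mathcal M$ needs $2^{\Omega(n)}$ leaves to prove $\sum_{b=1}^nh(x_b)>n(h^*-\delta/2)$. A forest with $O(n)$ leaves proves it.*

For exact layerwise hulls, such an $h$ is given in [10, §3]. For every polynomial-time method, one exists unless P = NP.

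### 4.2 Comparison to arbitrary forests and algorithms

**Theorem 4.3.** *On the networks of Proposition 4.1, every forest of depth at most $k$ rooted at $\emptyset$ has bound at most $-\frac12k^{-1/\max(p,2)}$. This holds for any number of trees, and the trees may branch adaptively. Hence the rate in Theorem 3.3 is optimal for every $1<p<\infty$.*

We use randomized Gap-ETH [22] in its bounded-occurrence form. It asserts that there are $c,\delta,\Delta>0$ for which no randomized $2^{cn}$-time algorithm solves the following problem. Given a 3-CNF in which each of the $n$ variables occurs at most $\Delta$ times, decide whether it is satisfiable or every assignment violates at least $\delta n$ clauses.

**Theorem 4.4.** *Assume Gap-ETH, and consider deciding the sign of $f^*$ for one-hidden-layer networks on $\ell_p$ balls. For $2\le p<\infty$, there is $c_p>0$ such that no randomized algorithm does so in time $2^{c_p(G/|f^*|)^p}\mathrm{poly}(\text{size})$. For $p=\infty$, time $2^{\Omega(d_0)}$ is needed even when $G/|f^*|=O(1)$.*

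## 5 Related Work

GCP-CROWN [3] admits arbitrary valid cuts in bound propagation, and BICCOS [4] derives cuts from the search. They leave open how cheaply accurate cuts can be found. Each of our trees certifies one linear inequality, so Theorem 3.3 also supplies these methods with cuts of guaranteed quality. SDP-CROWN [8] proves a best-case gain of $\sqrt n$ on a layer of width $n$, and affine-image propagation [9] refines it.

The closest verification methods are the multi-neuron relaxations [5, 6], and especially that of Shmuel and Katz [7], who enumerate the branches of a small group to obtain cuts. Mao et al. [10] prove that even exact layerwise hulls are incomplete. Our hulls $H_t$ involve the variables of all layers, which places them outside that result. Intersections of such hulls come from disjunctive programming [15]. Coupling them by multipliers is Lagrangian decomposition [12], applied to verification in [13, 14]. Theorems 3.1 and 3.2 specialize these standard ideas. Our contribution is the convergence theory.

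Averaging the optima of sampled problems is a known lower bound in stochastic programming [17]. Dey, Molinaro and Wang [18] sample the coordinates of a valid inequality to analyze sparse cuts, with bounds that depend on the number of vertices of the polytope. We also borrow layerwise contraction from [19], shifted tilings from [20], and the use of disjoint copies in BaB lower bounds from [21]. The role of Rademacher type for linear functions of bounded norm is classical [27]. Lemma B.1 needs no bound on the norms.

## 6 Conclusion

We extended the β-CROWN bound to forests of split trees and determined its worst-case convergence rate on $\ell_p$ balls for $1<p<\infty$. The result rests on three facts: (1) coupling trees adds one term to the backward pass; (2) explicit multipliers reduce the gap to a sampling error; (3) that error is controlled by the heights of the relaxations, with no factor depending on the dimension.

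**Limitations.** We report no experiments, and our constants are not optimized. The scale $G$ can grow exponentially with depth, and we do not know whether its factors $2^n$ are necessary. When $\mathcal Z$ splits deeper neurons, the guarantee concerns the penalized objective $F_\lambda$. We do not claim that the rate in Theorem 3.4(b) is optimal.

## A Proofs for Forest-CROWN

Throughout, the $\sigma_i$ are independent uniform signs.

### A.1 Proofs of Theorems 3.1 and 3.2

The layer equations give the telescoping identity
$$f+\zeta\cdot\hat z=\mathbf A^{(0)}x+\sum_{i=1}^L\gamma^{(i)}\mathbf b^{(i)}+\sum_{i=1}^{L-1}\big(\mathbf A^{(i)}\hat z^{(i)}-\gamma^{(i)}z^{(i)}\big),$$
in which the terms of stable neurons vanish.

Regard $x$ and the unstable pairs $(z_j,\hat z_j)$ as free variables in the compact convex set $\mathcal C\times\prod_j\operatorname{conv}V_j$, and compute the stable neurons from them. By the identity, $g$ is the Lagrangian dual function, with multiplier $\gamma_j$ on the layer equation of $z_j$. Sion's minimax theorem gives
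$$\sup_\gamma g(\gamma,\zeta;\mathcal Y)=\min_{P(\mathcal Y)}(f+\zeta\cdot\hat z),$$
including when $P(\mathcal Y)$ is empty. The minimum over the leaves of tree $t$ is therefore the minimum over $H_t$.

If some $H_t$ is empty, both sides of Theorem 3.2 are $+\infty$. Otherwise apply the minimax theorem to $\prod_tH_t$ and the subspace $\sum_t\zeta^t=0$. The supremum over $\zeta$ forces all copies of $\hat z$, and hence of $v$, to agree. This proves Theorem 3.2. Every true point satisfying $\mathcal Z$ lies in every $H_t$, which proves (2).

Each $\mathbf A^{(i)}$ and $\gamma^{(i)}$ is affine in the free parameters. So $g$ is concave, and so is an average of minima of such functions.

Finally, substitute the β-CROWN slopes and evaluate at the points of $V_j$. The $j$-th offset is $-\mathbf A_ju_jl_j/(u_j-l_j)$ if $j$ is unsplit and $\mathbf A_j<0$, and it is zero otherwise. These are the offsets of [1]. ∎

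### A.2 Explicit multipliers

Put $K=(I-|B|)^{-1}$, a nonnegative matrix with unit diagonal, and $\psi(x)=(2I-K)(I-B)\,r(x)$.

**Lemma A.1.** *Let $\mathcal Y$ extend $\mathcal Z$, and let $\eta\ge0$ be supported on neurons split in $\mathcal Y$. Every $v\in P(\mathcal Y)$ with input $x$ satisfies*
$$f(v)+(\eta-\pi)^\top(K-2I)(I-B)\rho\ \ge\ F_\lambda(x)-(\eta-\pi)^\top\psi(x). \tag{4}$$

*Proof.* Let $e=\rho-r(x)$. By (3), $\Delta=Be$ is the difference between the relaxed and true values of $\xi$. Put $c=e-\Delta=(I-B)e$.

Since $\rho_j\ge\mathrm{ReLU}(\xi_j)$, we have $e_j\ge\min(\Delta_j,0)$. Considering the two signs of $e_j$ gives $|e_j|\le c_j+|\Delta_j|$. If $j$ is split, then also $e_j\le\max(\Delta_j,0)$, so $c_j\le|\Delta_j|$. As $|\Delta|\le|B||e|$, we obtain
$$(I-|B|)|e|\le c,\qquad \eta^\top c\le\eta^\top|B||e|. \tag{5}$$

Let $\omega^\top=|w|^\top+\lambda^\top|B|=\pi^\top(I-2|B|)$. The point $v$ satisfies the constraints of $\mathcal Z$, so $\mathrm{ReLU}(S_jz_j(x))\le|\Delta_j|$ for each of them. Hence $F_\lambda(x)\le f(v)+\omega^\top|e|$.

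Define $\theta^\top=(\omega^\top+\eta^\top|B|)K\ge0$. By (5),
$$\omega^\top|e|=\theta^\top(I-|B|)|e|-\eta^\top|B||e|\le(\theta-\eta)^\top c.$$
Using $|B|K=K-I$, we get $\theta^\top=\pi^\top+(\eta-\pi)^\top(K-I)$. Therefore $(\theta-\eta)^\top=(\eta-\pi)^\top(K-2I)$. Substituting $c=(I-B)(\rho-r(x))$ gives (4). ∎

### A.3 Sampling the forest

Put $M=|B|m$ and $\phi_j(x)=\mathrm{ReLU}(y_j(x)+M_j)$. On $\mathcal C$ we have $|Br|\le M$ and $y+Br\le m$. Consequently,
$$0\le\phi_j\le m_j+2M_j,\qquad r_j=\mathrm{ReLU}\big(\phi_j-M_j+(Br)_j\big). \tag{6}$$
The second identity is immediate if $y_j\ge-M_j$, and otherwise both of its sides vanish.

**Lemma A.2.** *Let $\mathcal F$ be a class of bounded functions on $\mathcal C$ such that*
$$\mathbb E\sup_{x\in\mathcal C}\sum_{i=1}^k\sigma_ih_i(x)\le k^{1-\vartheta}\qquad\text{for all }h_1,\dots,h_k\in\mathcal F. \tag{7}$$
*Suppose each $\phi_j$ is a $\kappa_j$-Lipschitz function of a member of $\mathcal F$. Then the conclusion of Theorem 3.3 holds with $\mathbb E\,\mathcal E\le36\,\pi^\top\kappa\,k^{-\vartheta}$.*

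*Proof.* **Closure.** Property (7) is preserved by taking the convex hull, by Jensen's inequality. It is preserved by composing with 1-Lipschitz functions, by the contraction inequality [23, §4.2]. Iterating, we may assume that $\mathcal F$ is closed under both operations.

Write $h\preceq a$ if $h$ is a constant plus $a$ times a member of $\mathcal F$. This relation is preserved by 1-Lipschitz compositions and by increasing $a$. Also, $h_i\preceq a_i$ implies $\sum b_ih_i\preceq\sum|b_i|a_i$. Induction on (6) gives $r_j\preceq(K\kappa)_j$. Since $|2I-K|=K$,
$$\psi_j\preceq\chi_j,\qquad\text{where }\chi=K(I+|B|)K\kappa.$$
The definition of $\pi$ gives $\pi^\top|B|\le\frac12\pi^\top$, and so $\pi^\top K\le2\pi^\top$. Hence $\Gamma:=\pi^\top\chi\le6\pi^\top\kappa$.

**Construction.** Choose integers $n_j\ge1$ with $\Gamma n_j\ge N\pi_j\chi_j$ and $\sum_jn_j=Tk$. This is possible because $Tk\ge2N$, and it requires knowing $\kappa$ only up to a common factor. Make $n_j$ copies of neuron $j$, and partition all copies uniformly at random into $T$ groups of size $k$. If group $t$ holds $n^t_j$ copies of $j$, set
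$$\eta^t_j=T\pi_jn^t_j/n_j .$$
The vectors $\eta^t$ average to $\pi$.

The term added to $f(v)$ in (4), with $\eta=\eta^t$, is affine in $\hat z$. Let $\zeta^t$ be its linear part. The linear parts and the constant parts both sum to zero over $t$. Thus $\underline f$ is the average over $t$ of the minimum of the left side of (4) over the leaves of tree $t$.

Suppose $\underline f<\infty$, and let $x^t$ be the input of a minimizer for tree $t$. Lemma A.1 gives
$$\underline f\ge\frac1T\sum_tF_\lambda(x^t)-\mathcal E,\qquad \mathcal E:=\frac1T\sum_t\sup_{x\in\mathcal C}(\eta^t-\pi)^\top\psi(x).$$
Here $\mathcal E\ge0$, because the functions being maximized sum to zero. Take $\hat x$ to be the $x^t$ with the smallest $F_\lambda$.

**Expectation.** Put $h_j=T\pi_j\psi_j/n_j$, so that $h_j\preceq T\Gamma/N\le3\Gamma/k$. The function $\eta^{t\top}\psi$ is the sum of the $h_j$ over $k$ copies drawn without replacement, and its mean is $\pi^\top\psi$.

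Drawing with replacement can only increase the expected supremum, by Hoeffding's argument [25]. Indeed, generate the pattern of repetitions of an independent sample, and fill its distinct positions with distinct uniformly chosen members of the group. The result is an independent sample whose sum has conditional mean equal to the group sum. Jensen's inequality then applies.

For independent draws, symmetrization and (7) bound the expected supremum by $2(3\Gamma/k)k^{1-\vartheta}=6\Gamma k^{-\vartheta}$. ∎

### A.4 Proofs of Theorems 3.3–3.5

**Theorem 3.3.** Let $\vartheta=1/\max(p,2)$. Take for $\mathcal F$ all functions $\mathrm{ReLU}(\text{affine})$ with values in $[0,1]$ on $\mathcal C$, divided by the constant $C'_p$ of Lemma B.1. After pulling back to the unit ball, that lemma gives (7). By (6) we may take $\kappa=C'_p(m+2|B|m)$, and then $\pi^\top\kappa\le2C_p'G_\lambda$. Apply Lemma A.2. ∎

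**Theorem 3.4(a).** Let $x_0$ be the center of $\mathcal C$, and take $\mathcal F=\{a^\top(x-x_0)/(\epsilon\sqrt{d_0}):\|a\|_2\le1\}$. The left side of (7) is at most $\mathbb E\|\sum\sigma_ia_i\|_2\le\sqrt k$. Apply Lemma A.2 with $\vartheta=1/2$. ∎

**Theorem 3.4(b).** The gap never exceeds $|w|^\top m\le G$, so assume $k\ge cR^2$. Tile the image by squares of side $a=\lceil(R^2k/c)^{1/4}\rceil$. Call an unstable neuron *cut* if its receptive field meets two tiles. Under a uniformly random shift, this has probability at most $2R/a$. Fix a shift with $\sum_{j\text{ cut}}|w_j|m_j\le2RG/a$.

Let $I_b$ be the set of uncut unstable neurons in tile $b$. It contains all unstable ancestors of its members, so (3) restricts to it. Split $y_0$ into affine functions $y_{0,b}$ of the individual tiles, and write
$$f=\sum_bf_b+\sum_{j\text{ cut}}w_j\rho_j,\qquad f_b=y_{0,b}+\sum_{j\in I_b}w_j\rho_j .$$
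The scales $G_b$ of the restricted systems satisfy $\sum_bG_b\le G$.

A tile has at most $d=ca^2$ coordinates. For $k$ functions $\mathrm{ReLU}(\text{affine})$ of these coordinates with values in $[0,1]$, the set of value vectors has pseudo-dimension at most $d$. Haussler's packing bound [26] and Dudley's entropy integral bound its Rademacher supremum by $O(\sqrt{dk})$.

Apply the construction of Lemma A.2 to each $I_b$, with $\vartheta=1/2$ and $\kappa=O(\sqrt d)(m+2|B|m)$. Fix an outcome whose error is at most its expectation. If $0<|I_b|\le k$, use one tree splitting all of $I_b$ instead. If every $I_b$ is empty, use the trivial tree. There are at most $2N$ trees in total.

The left side of (4) is affine, so its lower bound on the leaves extends to $H_t$. Averaging over the trees of tile $b$ shows that every $v\in\bigcap_tH_t$ satisfies
$$f_b(v)\ge\min_xf_b(x)-O\big(G_b\,a\sqrt{c/k}\big).$$
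Since $\mathcal C$ is a box, one input $x'$ minimizes all the $f_b$ simultaneously. For cut neurons, both $\rho_j$ and $r_j(x')$ lie in $[0,m_j]$. Therefore
$$f(v)\ge f(x')-2RG/a-O\big(Ga\sqrt{c/k}\big).$$
The choice of $a$ and Theorem 3.2 finish the proof. ∎

**Theorem 3.5.** Soundness follows from (2), and the final tree is exact. Round $k$ has at most $3N2^k/k$ leaves, which gives $O(2^N)$ in total.

A round stops whenever $\mathcal E<|f^*|$. For $k\ge k_0=\lceil(4C_pG/|f^*|)^{\max(p,2)}\rceil$, Markov's inequality shows that this fails with probability at most $1/4$. Rounds are independent. The expected number of leaves is therefore $O\big(N2^{k_0}\sum_{i\ge0}2^i4^{-i}\big)=O(N2^{k_0})$. ∎

## B A Rademacher inequality for caps of all scales

Notation in this appendix is local, and constants in $\lesssim$ and $\asymp$ depend only on $p$. Let $q$ be the conjugate exponent and $s=\min(2,q)$, so that $1/s=1-1/\max(p,2)$.

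**Lemma B.1.** *Let $1<p<\infty$. Suppose each of $\varphi_1,\dots,\varphi_n$ is the ReLU of an affine function and takes values in $[0,1]$ on the unit $\ell_p$ ball. Then, in every dimension,*
$$\mathbb E\sup_{\|x\|_p\le1}\sum_{i=1}^n\sigma_i\varphi_i(x)\le C'_p\,n^{1/s}.$$

We use Doob's maximal inequality and three standard facts.

- *Contraction* [23, Theorem 4.12]. If the $F_i$ are 1-Lipschitz and vanish at zero, then $\mathbb E\sup_x|\sum\sigma_iF_i(u_i(x))|^s\le2^s\,\mathbb E\sup_x|\sum\sigma_iu_i(x)|^s$.
- *Type* [23, Chapter 9]. In $\mathbb R$, $\ell_2$ and $\ell_q$, we have $\mathbb E\|\sum\sigma_ia_i\|^s\lesssim\sum\|a_i\|^s$.
- *Concentration* [24, Theorem 6.10]. If $Z$ is a supremum of forms $\sum\sigma_ia_i$ with $\sum a_i^2\le v$, then $\Pr(Z>\mathbb EZ+t)\le e^{-t^2/(8v)}$.

*Proof.* **Step 1: geometry.** Discard constant functions, which contribute zero in expectation. By contraction, we may scale each remaining function to have maximum one. Adding a coordinate, we may assume that $x$ lies on the unit sphere.

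Write $a^{\langle e\rangle}=\operatorname{sgn}(a)|a|^e$, applied coordinatewise. For points of the sphere, define
$$Jx=x^{\langle p-1\rangle},\qquad d(x,c)=\|x^{\langle p/2\rangle}-c^{\langle p/2\rangle}\|_2,\qquad D(x,c)=1-\langle Jc,x\rangle .$$
Every nonzero linear functional is a positive multiple of some $Jc$. Hence $\varphi_i(x)=\mathrm{ReLU}(1-D(x,c_i)/h_i)$, with $c_i$ on the sphere and $h_i>0$.

For real $a,b$ and a fixed $e>0$,
$$\frac{|a|^p-|b|^p}p-b^{\langle p-1\rangle}(a-b)\asymp\big(a^{\langle p/2\rangle}-b^{\langle p/2\rangle}\big)^2,\qquad |a^{\langle e\rangle}-b^{\langle e\rangle}|\lesssim(|b|+|a-b|)^{e-1}|a-b|. \tag{8}$$
In each relation the two sides are homogeneous of the same degree and positive for $a\ne b$. Their ratio has a finite positive limit at $a=b\ne0$. Compactness of the unit circle proves both relations.

Summing the first relation over coordinates gives $D(x,c)\asymp d(x,c)^2$. So there are radii $R_i\asymp\sqrt{h_i}$ such that $\varphi_i(x)>0$ implies $d(x,c_i)<R_i$.

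**Step 2: a bilinear decomposition.** Fix a point $o$ of the sphere. We claim that
$$\langle Jc-Jo,\,x-o\rangle=\langle a(c),b(x)\rangle+\langle a'(c),b'(x)\rangle \tag{9}$$
for maps satisfying
$$\|a(c)\|_2\lesssim d(c,o),\quad\|b(x)\|_2\lesssim d(x,o),\quad\|a'(c)\|_q\lesssim d(c,o)^{2/q},\quad\|b'(x)\|_p\lesssim d(x,o)^{2/p}.$$

Work in one coordinate. Put $\mu=|o|^{p/2}$, $X=|x^{\langle p/2\rangle}-o^{\langle p/2\rangle}|$, $Y=|c^{\langle p/2\rangle}-o^{\langle p/2\rangle}|$ and $\nu=1-2/p$. The second relation in (8), with $e=2/p$ and $e=2/q$, gives
$$|x-o|\lesssim(\mu+X)^{-\nu}X,\qquad|Jc-Jo|\lesssim(\mu+Y)^\nu Y.$$
If $\mu=0$, take $a=b=0$, $a'=Jc$ and $b'=x$. Otherwise start from
$$a=\mu^{-\nu}(Jc-Jo),\qquad b=\mu^\nu(x-o),\qquad a'=Jc-Jo,\qquad b'=x-o.$$
If $\nu\ge0$, multiply $a$ by $\mathbf 1_{Y\le\mu}$ and $a'$ by $\mathbf 1_{Y>\mu}$. If $\nu<0$, multiply $b$ by $\mathbf 1_{X\le\mu}$ and $b'$ by $\mathbf 1_{X>\mu}$. In all cases $ab+a'b'=(Jc-Jo)(x-o)$, and
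$$|a|\lesssim Y,\qquad|b|\lesssim X,\qquad|a'|\lesssim Y^{2/q},\qquad|b'|\lesssim X^{2/p}.$$
Summing over coordinates proves the claim.

**Step 3: large caps near one point.** For $\tau\in2^{\mathbb Z}$, define
$$Y_\tau=\sup_{d(x,o)\le40\tau}\ \sup_{\varrho>0}\ \Big|\sum_{i:\ \tau\le R_i<\varrho}\sigma_i\big(\varphi_i(x)-\varphi_i(o)\big)\Big|.$$
Only indices with $d(c_i,o)\le41R_i$ contribute, and we keep only these. Order them by radius. The suprema of the absolute partial sums form a submartingale, so Doob's $L^s$ inequality removes the supremum over $\varrho$ at a constant cost.

The difference $\varphi_i(x)-\varphi_i(o)$ is a 1-Lipschitz function, vanishing at zero, of
$$\langle Jc_i,x-o\rangle/h_i=\big(\langle Jc_i-Jo,\,x-o\rangle-D(x,o)\big)/h_i .$$
By contraction, (9), Hölder's inequality and then type,
$$\begin{aligned}\mathbb EY_\tau^s&\lesssim\tau^s\,\mathbb E\Big\|\sum\frac{\sigma_ia(c_i)}{h_i}\Big\|_2^s+\tau^{2s/p}\,\mathbb E\Big\|\sum\frac{\sigma_ia'(c_i)}{h_i}\Big\|_q^s+\tau^{2s}\,\mathbb E\Big|\sum\frac{\sigma_i}{h_i}\Big|^s\\&\lesssim\sum_{i:\,R_i\ge\tau}\Big[(\tau/R_i)^s+(\tau/R_i)^{2s/p}+(\tau/R_i)^{2s}\Big].\end{aligned}$$
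Summing the geometric series in $\tau$ gives $\sum_\tau\mathbb EY_\tau^s\lesssim n$. Hence
$$\mathbb E\sup_\tau Y_\tau\lesssim n^{1/s}. \tag{10}$$

**Step 4: recursion.** Let $A(n)$ be the supremum, over all families of at most $n$ such caps, of
$$\mathbb E\sup_{x,\varrho}\sum_{i:\,R_i<\varrho}\sigma_i\varphi_i(x).$$
This function is nonnegative and nondecreasing, with $A(0)=0$. The lemma follows once we prove
$$A(n)\le A(\lfloor n/2\rfloor)+O_p(n^{1/s}). \tag{11}$$

Consider a family of $n$ caps. Among the closed $d$-balls that are centered at some $c_i$ and contain more than $n/2$ of the centers, counted with multiplicity, choose a smallest one. Call its center $o$ and its radius $R$. Put $\Lambda(x)=\max(d(x,o),R)$, which is 1-Lipschitz. Let $\tau(x)$ be the largest power of two not exceeding $\Lambda(x)/20$, or zero if $\Lambda(x)=0$. Then $d(x,o)\le40\tau(x)$.

*Caps with $R_i\ge\tau(x)$.* Their sum is at most $\sup_\tau Y_\tau$ plus an interval sum of the terms $\sigma_i\varphi_i(o)$, ordered by radius. By Doob's inequality, the largest interval sum has expectation at most $4\sqrt n$. With (10), these caps contribute $O_p(n^{1/s})$.

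*Caps with $R_i<\tau(x)$.* Those that are nonzero at $x$ belong to
$$U(x)=\{i:d(c_i,x)<\Lambda(x)/20\}.$$
For each $j\ge0$, consider the points $x$ with $n2^{-j-1}<|U(x)|\le n2^{-j}$. Choose a maximal collection of them whose sets $U$ are pairwise disjoint. It has fewer than $2^{j+1}$ members. Assign each such $x$ to a member $x'$ with $U(x)\cap U(x')\ne\emptyset$.

Then $d(x,x')<(\Lambda(x)+\Lambda(x'))/20$, so $\Lambda(x)\le\frac{21}{19}\Lambda(x')$. The triangle inequality gives
$$U(x)\subseteq V(x'):=\{i:d(c_i,x')<\Lambda(x')/6\}.$$
We claim that $|V(x')|\le n/2$. Note that $\Lambda(x')>0$, since $U(x')$ is nonempty. If $\Lambda(x')\le2R$, the centers in $V(x')$ have diameter less than $R$, and the claim follows from the minimality of $R$. Otherwise $\Lambda(x')=d(x',o)$, and all these centers are farther than $\frac56\Lambda(x')>R$ from $o$. The claim follows again.

Let $Z_{j,x'}$ be the supremum of $\sum_{R_i<\min(\varrho,\tau(x))}\sigma_i\varphi_i(x)$ over $\varrho$ and over the points $x$ assigned to $x'$. These sums use only caps in $V(x')$, so $\mathbb EZ_{j,x'}\le A(\lfloor n/2\rfloor)$. Each sum has at most $n2^{-j}$ nonzero coefficients, all in $[0,1]$. Concentration and a union bound give
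$$\mathbb E\max_{x'}\,(Z_{j,x'}-\mathbb EZ_{j,x'})_+\lesssim\sqrt{n2^{-j}(j+1)}.$$
Points with $U(x)=\emptyset$ contribute zero. Summing over $j$, these caps contribute at most $A(\lfloor n/2\rfloor)+O(\sqrt n)$. Since $\sqrt n\le n^{1/s}$, this proves (11). ∎

## C Proofs for the comparisons

### C.1 Proofs of Proposition 4.1 and Theorem 4.3

Put $\vartheta=1/\max(p,2)$. We use unit vectors $e_j\in\ell_p$ and $a_j\in\ell_q$ with $\langle a_i,e_j\rangle=\mathbf 1_{i=j}$ such that, for every $S\subseteq\{1,\dots,N\}$,
$$\Big\|\sum_{j\in S}\pm e_j\Big\|_p\le|S|^\vartheta,\qquad\Big\|\sum_{j\in S}a_j\Big\|_q\le C_pN^{1-\vartheta}.$$
For $p\ge2$, take the standard basis. For $p<2$, take both families to be the coordinate functions on $\{\pm1\}^N$ with the uniform measure, whose $L_p$ space is isometric to $\ell_p^{2^N}$. The first estimate then follows from $\|\cdot\|_{L_p}\le\|\cdot\|_{L_2}$, and the second is Khintchine's inequality.

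Let $f(x)=-\frac1N\sum_j\mathrm{ReLU}(\langle a_j,x\rangle)$ on the unit ball. All intermediate intervals are $[-1,1]$, so $G=1$. The second estimate gives $f^*\ge-C_pN^{-\vartheta}$.

Consider a BaB leaf with $h$ splits. For each unsplit $j$, the inputs $\pm e_j$ satisfy the split constraints, so its exact interval is still $[-1,1]$. The relaxed point with $x=0$, $\hat z_j=0$ at split neurons and $\hat z_j=1/2$ elsewhere has value $-(N-h)/(2N)$. Proving $f>-\delta$ thus requires $h>(1-2\delta)N$ at every leaf. This proves Proposition 4.1.

Now take any tree of depth at most $k$, and descend it using independent fair signs $\sigma_j$. Put $x=k^{-\vartheta}\sum\sigma_je_j$, summing over the neurons split on the path. Give those neurons their true activations. Give every other neuron the activation $k^{-\vartheta}/2$, which is allowed because its pre-activation is zero. This point lies in the relaxation of the leaf reached.

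Whether neuron $j$ is reached is independent of $\sigma_j$. The mean of this random point therefore has $x=0$ and $\hat z_j=k^{-\vartheta}/2$ for every $j$. This same point lies in $H_t$ for every tree, and Theorem 3.2 gives the stated bound. Letting $N\to\infty$ shows that the worst-case gap is at least $\frac12Gk^{-\vartheta}$. ∎

### C.2 Proof of Proposition 4.2

Let $\Omega=\max h-\min h$, and descend a successful BaB tree at random. When copy $b$ is split for the first time, toss a fair coin to choose the branch, and fix an input $x_b$ on that side. Follow $x_b$ at all later splits in that copy.

At a leaf reached after $a$ tosses, soundness and the blockwise property show that the bound is at most
$$a(h^*+\Omega)+(n-a)(h^*-\delta).$$
Success forces $a>cn$, where $c=\delta/(2(\Omega+\delta))$. Each leaf is thus reached with probability at most $2^{-cn}$, so there are at least $2^{cn}$ leaves.

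For the forest, let tree $b$ split all neurons of copy $b$. On its hull, the output of that copy is at least $h^*$. Theorem 3.2 gives the exact bound $nh^*$ with $O(n)$ leaves. ∎

### C.3 Proof of Theorem 4.4

Represent literals by $\pm x_i$, with true equal to $1$, and discard tautological clauses. Put
$$H(x)=\sum_{\text{clauses }(\ell_1,\ell_2,\ell_3)}\mathrm{ReLU}(-1-\ell_1-\ell_2-\ell_3),\qquad Q(x)=n-\sum_i|x_i|,$$
$$f=H+\frac{\Delta^2}{\delta}\,Q-\delta n .$$
Since $|x_i|=\mathrm{ReLU}(x_i)+\mathrm{ReLU}(-x_i)$, this network has one hidden layer.

For $2\le p\le\infty$, let $\mathcal C$ be the $\ell_p$ ball of radius $n^{1/p}$ around the origin. It contains $\{\pm1\}^n$, and its points satisfy $\|x\|_2^2\le n$. Hence $\sum_i(|x_i|-1)^2\le2Q(x)$ on $\mathcal C$. Rounding $x$ to a nearest sign vector $\bar x$ gives
$$|H(x)-H(\bar x)|\le\Delta\sum_i\big||x_i|-1\big|\le\Delta\sqrt{2nQ(x)} .$$
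Moreover, $H(\bar x)$ is twice the number of clauses that $\bar x$ violates.

If the formula is satisfiable, then $f^*=-\delta n$. In the other case,
$$f\ge\delta n-\Delta\sqrt{2nQ}+\frac{\Delta^2}{\delta}Q\ge\frac{\delta n}2 .$$
The output weights have total magnitude $O(n)$, and $m_j=O(n^{1/p})$. Thus $G/|f^*|=O(n^{1/p})$, which is $O(1)$ for $p=\infty$. Both claims now follow from Gap-ETH. ∎

For an arbitrary 3-CNF, the network $H+Q$ has minimum zero on $[-1,1]^n$ exactly when the formula is satisfiable, and all its neurons take both signs. This justifies the remark on polynomial-time methods after Proposition 4.2.
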